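# Minimax Regret of Offline–Online Reinforcement Learning for Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to one logarithmic factor, the minimax regret of offline–online reinforcement learning in linear mixture Markov decision processes (MDPs) under environment shift. Over $K$ episodes of horizon $H$, the rate is $H\min\{K,d_{\rm eff}\sqrt K\}$. The effective dimension $d_{\rm eff}\le d$ is an explicit function of the shift and of all eigenvalues of the offline design matrix. The upper bound holds for arbitrary adaptive behavior policies and improves every term in the bound of Zhang and Sinclair (2026). In particular, poor coverage does not amplify the cost of shift, and data that miss some directions entirely remain useful. The matching lower bound covers vanishing and uneven coverage.

## 1. Introduction

An agent that starts operating a new system often has logs from an older one. The two systems may differ, and the logs may describe some aspects of the dynamics much better than others. Zhang and Sinclair (2026) model this situation with two $d$-dimensional linear mixture MDPs whose parameters have norm at most $B$ and lie within distance $\Delta$ of each other. Given $M$ offline trajectories whose regularized design matrix has smallest eigenvalue at least $\tau M$, their main theorem bounds the regret by

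$$
\tilde O\left(\min\left\{BH^2d\sqrt K,\ \Big[BH^2d\sqrt K+H^4d^{3/2}\Delta\sqrt{\tfrac{KM}{\tau}}\Big]\sqrt{\log\big(1+\tfrac{H^3K}{\tau M}\big)}\right\}\right).\tag{1}
$$

Three issues remain. Their lower bound is polynomially smaller in $H$ and $d$. It also requires $\tau=\Theta(1)$, so it does not show whether poor coverage really magnifies the shift, as (1) suggests. Finally, a single uncovered direction reduces (1) to the online rate. They pose a characterization through the full spectrum as an open problem. We therefore ask:

> *What is the optimal regret for a given environment shift and a given spectrum of offline coverage?*

### 1.1 Our Contributions

**A Regret Bound for Every Spectrum.** Let $\tau_1M\le\dots\le\tau_dM$ be high-probability lower bounds on the eigenvalues of the regularized offline design matrix, and put

$$
d_{\rm eff}=\max_{i\in[d]}\min\{i,g_i\},\qquad g_i=H\Delta\sqrt{dK}+H^2d\sqrt{\frac{K}{\tau_iM}}.\tag{2}
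$$

Theorem 1 gives regret $H\min\{K,d_{\rm eff}\sqrt K\}$ times one logarithm, with no additive term. Even when only the smallest eigenvalue is used, it improves each term of (1), as the table shows (see Appendix A).

| Term | Zhang and Sinclair (2026) | This paper (upper and lower bound) |
|---|---|---|
| Online | $BH^2d\sqrt K$ | $Hd\sqrt K$ |
| Offline noise | $BH^{7/2}dK/\sqrt{\tau M}$ | $H^3dK/\sqrt{\tau M}$ |
| Shift | $H^{11/2}d^{3/2}\Delta K/\tau$ | $H^2\sqrt d\,\Delta K$ |

**Characterization of Informativeness.** Offline data help when the shift is below one threshold and a particular eigenvalue is above another (Corollary 2). The threshold for the shift does not involve coverage. We also show that a learner can match the guarantee of the best auxiliary value functions without designing them (Proposition 2).

**Matching Regret Lower Bound.** Theorem 2 shows that the rate is optimal in $d,H,K,M,\Delta$ and the whole spectrum. For some spectra, adaptive data collection makes the optimal regret larger by a factor $\sqrt d$, up to a logarithm (Proposition 3).

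**Paper Organization.** Sections 2 and 3 give the model and the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. Proofs are in Appendix B.

### 1.2 Related Literature

**Online RL.** Value-targeted regression is due to Jia et al. (2020) and Ayoub et al. (2020), and its variance-weighted form to Zhou et al. (2021). Following Zhang et al. (2021), Kim et al. (2022) and Zhou and Gu (2022) obtained the online rate $\tilde O(Hd\sqrt K+Hd^2)$, written here in our reward scale. From this line of work we borrow uncertainty-aware weights and the device of truncating an episode in the analysis once the design matrix has grown.

Our two-level regularizer follows the LowOFUL algorithm of Jun et al. (2019). Our concentration proof uses the recursion of Dani et al. (2008). Akhavan et al. (2025) give related dimension-free Bernstein inequalities.

**Offline RL and Adaptive Data.** Uehara and Sun (2022) and Nguyen-Tang et al. (2023) study linear mixture MDPs without an online phase. In linear regression, adaptive covariates can inflate the error in one coordinate by $\sqrt d$ (Khamaru et al. 2021, Lattimore 2023). Our lower bound builds on this phenomenon. It needs the inflation in many directions at once, with a prescribed spectrum and binary observations, and we obtain this by posterior resampling.

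**Offline–Online RL.** The closest work is Zhang and Sinclair (2026). Wu et al. (2026) treat tabular MDPs under shift. In bandits, an additive cost of shift appears in Cheung and Lyu (2024) and Zhang et al. (2025). Spectral bounds for linear bandits are given by Vijayan et al. (2025) without shift and by Zhou et al. (2027) with shift. With $k$ uncovered directions, these are of order $\sqrt{dkK}$ on large action sets. Chandak et al. (2026) improve this to $k\sqrt K$ for unshifted Gaussian data from a fixed design. Theorem 1 gives the corresponding rate $Hk\sqrt K$ for MDPs when the other directions are well covered and the shift is small, and it allows adaptive data.

## 2. Preliminary

**Technical Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Eigenvalues are in increasing order, $\lambda_1\le\dots\le\lambda_d$. We set $\|x\|_\Lambda^2=x^\top\Lambda x$ and $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$. The orthogonal projection onto a subspace $U$ is $\Pi_U$.

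**Offline–Online MDP.** We use the model of Zhang and Sinclair (2026). Two time-homogeneous MDPs share a countable state space, an action space, a horizon $H$ and a known feature map $\phi$. Their kernels are

$$
P(s'|s,a)=\langle\theta^*,\phi(s'|s,a)\rangle,\qquad P^{\rm off}(s'|s,a)=\langle\theta^{\rm off},\phi(s'|s,a)\rangle,
$$

and their initial states are $s_1$ and $s_1^{\rm off}$. The reward $r(s,a)\in[0,1]$ is known. Maxima over actions are assumed to be attained.

**Assumption 1.** For all $j,s,a$ we have $\sum_{s'}|\phi_j(s'|s,a)|\le1$. For known $B\ge1$ and $\Delta\ge0$, both parameters have Euclidean norm at most $B$, and $\|\theta^*-\theta^{\rm off}\|_2\le\Delta$.

For a function $f$ on states, let $\phi_f(s,a)=\sum_{s'}\phi(s'|s,a)f(s')$. Then $Pf=\langle\theta^*,\phi_f\rangle$, and $\|\phi_f\|_2\le\sqrt d$ whenever $|f|\le1$.

**Offline Data and Behavior Policy.** The learner receives $M\ge1$ trajectories from $P^{\rm off}$. Their transitions are $(s_j,a_j,s_j')$ for $j\in[MH]$. The behavior policy is unknown and may depend on all earlier observations.

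Each transition has an auxiliary value function $\tilde V_j$, chosen before $s_j'$ is revealed, with $|\tilde V_j|\le H$. This is the scale allowed in the proof of (1). Functions bounded by one can be multiplied by $H$. The offline design matrix is

$$
G_{\rm off}=\sum_j\phi_{\tilde V_j}(s_j,a_j)\phi_{\tilde V_j}(s_j,a_j)^\top .
$$

**Online Interaction and Regret.** In each episode $k\in[K]$, the learner runs a deterministic Markov policy $\pi_k$ chosen from all data seen so far. Its regret is

$$
\mathsf{Regret}(K)=\sum_{k=1}^K\mathbb E\big[V_1^*(s_1)-V_1^{\pi_k}(s_1)\big],
$$

where the expectation includes the offline data. Throughout,

$$
\delta=\frac1{2KM},\qquad \iota=\log(eBdHKM),\qquad L=H\sqrt{dK},\qquad G=G_{\rm off}/H^2 .
$$

## 3. Algorithm Design

The offline phase confines $\theta^*$ to a thin neighborhood of an affine subspace. The online phase uses the offline data only through this neighborhood.

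**Definition 1.** A *localization* consists of a point $\theta_0$, a subspace $U$ of dimension $q$, and radii $\rho,R>0$. It is *valid* if $\|\theta^*-\theta_0\|_2\le R$ and $\|(I-\Pi_U)(\theta^*-\theta_0)\|_2\le\rho$.

**Algorithm 1 (Localized UCRL-VTR).**

*Offline phase.*

1. Compute
$$
\Lambda_{\rm off}=G+B^{-2}I,\qquad \theta_0=H^{-2}\Lambda_{\rm off}^{-1}\sum_j\phi_{\tilde V_j}(s_j,a_j)\tilde V_j(s_j').
$$
Let $\beta_0=1+\sqrt{d\log(1+MHB^2)+2\log(1/\delta)}$.

2. Set $\rho_q=\Delta+\beta_0/\sqrt{\lambda_{q+1}(\Lambda_{\rm off})}$ for $0\le q<d$, and $\rho_d=1/L$. Choose $q$ to minimize $q\sqrt\iota+L\rho_q$. Let $U$ be spanned by eigenvectors for the $q$ smallest eigenvalues of $\Lambda_{\rm off}$. Set $\rho=\rho_q$ and $R=B(2+\beta_0)$.

*Online phase.* Index steps by $t=(k-1)H+h$, and let $t_k$ be the first step of episode $k$.

3. Initialize $\hat\theta_1=\theta_0$ and
$$
\Lambda_1=\frac{\Pi_U}{R^2}+\frac{1+L\rho}{\rho^2}(I-\Pi_U).
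$$
Set
$$
\Gamma=q\log(1+L^2R^2)+\frac{(L\rho)^2}{1+L\rho},\qquad \beta^2=2+L\rho+5\Gamma+32\log(1/\delta).
$$

4. At the start of episode $k$, set $V_{k,H+1}=0$. For $h=H,\dots,1$, compute
$$
Q_{k,h}=\frac rH+\langle\hat\theta_{t_k},\phi_{V_{k,h+1}}\rangle+\beta\|\phi_{V_{k,h+1}}\|_{\Lambda_{t_k}^{-1}},\qquad V_{k,h}(s)=\operatorname{clip}\big(\max_aQ_{k,h}(s,a)\big).
$$
Run the greedy policy $\pi_k$.

5. At step $t$, write $V=V_{k,h+1}$ and evaluate features at the current pair $(s_t,a_t)$. Choose $f_t\in\{V,V^2\}$ to maximize $\|\phi_{f_t}\|_{\Lambda_t^{-1}}$. Put $x_t=\phi_{f_t}$, $w_t=\beta\|x_t\|_{\Lambda_t^{-1}}$ and
$$
\sigma_t^2=\Big[\langle\hat\theta_t,\phi_{V^2}\rangle-\operatorname{clip}(\langle\hat\theta_t,\phi_V\rangle)^2\Big]_++3w_t+\frac1H .
$$

6. Observe the next state $s_t'$ and update
$$
\Lambda_{t+1}=\Lambda_t+\frac{x_tx_t^\top}{\sigma_t^2},\qquad \hat\theta_{t+1}=\hat\theta_t+\Lambda_{t+1}^{-1}x_t\,\frac{f_t(s_t')-\langle\hat\theta_t,x_t\rangle}{\sigma_t^2}.
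$$

**Estimation of $\theta^*$.** Pooling offline and online samples gives a squared confidence radius of order at least $d$, plus a term that grows with $\Delta^2\lambda_{\max}(G)$. The matrix $\Lambda_1$ claims less precision than the offline data would suggest. In exchange, the initial squared error is at most $2+L\rho$.

**Choice of Regression Target.** Zhou and Gu (2022) estimate the moments of $V,V^2,V^4,\dots$ in separate regressions. One regression suffices here. The elementary inequality $\operatorname{Var}(V^2)\le4\operatorname{Var}(V)$, familiar from stochastic shortest path analyses (Chen et al. 2021), makes the same weight valid for both targets. Regressing on the more uncertain target then controls both errors.

## 4. Regret Upper Bound and Characterization of Offline Data Informativeness

### 4.1 Regret Upper Bound

**Definition 2.** A sequence $H^2d/M\le\tau_1\le\dots\le\tau_d$ is a *coverage profile* if, with probability at least $1-\delta$,

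$$
\lambda_i(H^2dI+G_{\rm off})\ge\tau_iM\qquad\text{for all }i\in[d].
$$

The parameter $\tau$ in (1) is the largest number for which $(\tau,\dots,\tau)$ is a coverage profile. Algorithm 1 does not need to know a profile.

**Theorem 1.** *Under Assumption 1, for every coverage profile, Algorithm 1 satisfies*

$$
\mathsf{Regret}(K)\lesssim\iota\,H\min\{K,\ d_{\rm eff}\sqrt K\},
$$

*where $d_{\rm eff}$ is defined in (2).*

Since $d_{\rm eff}\le d$, the online rate is always retained. The effective dimension can also be much smaller than one. The theorem rests on the following guarantee for the online phase.

**Proposition 1.** *Fix a valid localization with $\log(1+R)\lesssim\iota$. Steps 3–6 have expected regret*

$$
\lesssim H\sqrt K\,\big(\iota q+\sqrt\iota\,L\rho\big)+HK\delta .
$$

For a constant profile, $d_{\rm eff}=\min\{d,g_1\}$. This gives a direct replacement for (1).

**Corollary 1.** *With $\tau$ as in (1),*

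$$
\mathsf{Regret}(K)\lesssim\iota\min\Big\{HK,\ Hd\sqrt K,\ \frac{H^3dK}{\sqrt{\tau M}}+H^2\sqrt d\,\Delta K\Big\}.
$$

### 4.2 When Offline Data Are Informative

**Corollary 2.** *Let $0<x<\min\{d,\sqrt K\}$ and $i=\lfloor x\rfloor+1$.*

*(a) If $\Delta\le x/(2L)$ and $\tau_iM\ge4H^4d^2K/x^2$, then Algorithm 1 has regret $\lesssim\iota xH\sqrt K$.*

*(b) In the parameter range of Theorem 2, if $\Delta\ge x/L$ or $\tau_iM\le H^4d^2K/x^2$, then every algorithm has worst-case regret $\gtrsim xH\sqrt K$.*

Shift and coverage thus face separate thresholds, and the $\lfloor x\rfloor$ worst directions need no coverage at all. The sufficient condition of Zhang and Sinclair (2026) instead constrains the ratio $\Delta/\tau$.

For example, fix $d,H,B$ and take $M=K^3$ and $\tau=\Delta=1/K$. The bound (1) is then $\tilde O(\sqrt K)$, while Corollary 1 gives $O(\log K)$.

### 4.3 Dependence on the Auxiliary Value Functions and the Behavior Policy

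The profile depends on the functions $\tilde V_j$, and Zhang and Sinclair (2026) show that even choosing them greedily is a nonconvex problem. Statistically, this choice can be avoided.

**Proposition 2.** *There is an offline phase that uses no auxiliary value functions and, combined with Steps 3–6, satisfies Theorem 1 simultaneously for the coverage profiles of all choices of $|\tilde V_j|\le H$. This includes choices made after seeing the whole dataset.*

We do not claim that this variant is computationally efficient.

The way in which the data were collected also matters.

**Proposition 3.** *Let $d\ge3$, $\Delta=0$, $\tau_1M=H^4d^2K$, and $\tau_i=d\tau_1$ for $i\ge2$. If the vectors $\phi_{\tilde V_j}(s_j,a_j)$ are deterministic, then regret $\lesssim\iota H\sqrt{K/d}$ is attainable.*

This profile has $d_{\rm eff}=1$. For $H,B\ge2$ and large $M$, the next theorem shows that adaptive behavior policies force regret $\gtrsim H\sqrt K$ under the same profile.

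## 5. Regret Lower Bound

**Theorem 2.** *Let $d\ge3$, $H\ge2$, $M\ge3$, $K\ge1$, $B\ge2$ and $\Delta\ge0$, and let*

$$
H^2d/M\le\tau_1\le\dots\le\tau_d\le H^3/2000 .
$$

*There are features and rewards on four states, and deterministic auxiliary value functions, with the following property. For every algorithm, there are parameters satisfying Assumption 1 and a behavior policy with coverage profile $(\tau_i)$ such that*

$$
\mathsf{Regret}(K)\gtrsim H\min\{K,\ d_{\rm eff}\sqrt K\}.
$$

*If the profile is constant, the behavior policy can be a fixed action sequence known to the learner.*

The restriction on $\tau_d$ is mild. Since $\operatorname{tr}G_{\rm off}\le H^3dM$, the average of any coverage profile is at most $H^3+H^2d/M$.

For uneven profiles, the hard behavior policy is adaptive and differs from one instance to another, as the policy of an informed operator would. Such policies are allowed both in (1) and in Theorem 1. This policy first samples a set of auxiliary coordinates. It then chooses actions in which the learner's remaining uncertainty about those coordinates exactly cancels the signal from the coordinates that matter online. The design matrix grows in the relevant directions while the data reveal little about them.

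## 6. Conclusions

The effective dimension (2) determines the minimax regret of offline–online linear mixture MDPs up to the factor $\iota$. This closes the polynomial gaps in $d$ and $H$, settles the case of vanishing coverage, and gives a characterization through the full spectrum. We leave open the remaining logarithm, the case of unknown $\Delta$, and the optimal rate for uneven profiles when trajectories are independent and identically distributed.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Akhavan, Shidani, Ayoub, Janz (2025). Bernstein-type dimension-free concentration for self-normalised martingales. arXiv:2507.20982.
- Ayoub, Jia, Szepesvári, Wang, Yang (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
- Chandak, Tkachuk, Tan, Szepesvári (2026). Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990.
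- Chen, Jafarnia-Jahromi, Jain, Luo (2021). Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. *NeurIPS*.
- Cheung, Lyu (2024). Leveraging (biased) information: Multi-armed bandits with offline data. *ICML*.
- Cover (1991). Universal portfolios. *Mathematical Finance*.
- Dani, Hayes, Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Jia, Yang, Szepesvári, Wang (2020). Model-based reinforcement learning with value-targeted regression. *L4DC*.
- Jun, Willett, Wright, Nowak (2019). Bilinear bandits with low-rank structure. *ICML*.
- Khamaru, Deshpande, Lattimore, Mackey, Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Kim, Yang, Jun (2022). Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. arXiv:2111.03289.
- Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
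- Nguyen-Tang, Yin, Gupta, Venkatesh, Arora (2023). On instance-dependent bounds for offline reinforcement learning with linear function approximation. *AAAI*.
- Uehara, Sun (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
- Vijayan, Suggala, Shanmugam, Pal (2025). Regret minimization in linear bandits with offline data via extended D-optimal exploration. arXiv:2508.08420.
- Wu, Zheng, Zuo, Xu, Kong (2026). A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207.
- Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*.
- Zhang, Sinclair (2026). Offline–online reinforcement learning for linear mixture MDPs. arXiv:2604.11994.
- Zhang, Yang, Ji, Du (2021). Improved variance-aware confidence sets for linear bandits and linear mixture MDP. arXiv:2101.12745.
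- Zhang, Zhu, Xie (2025). Contextual online pricing with (biased) offline data. arXiv:2507.02762.
- Zhou, Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. arXiv:2205.11507.
- Zhou, Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
- Zhou, Wu, Li, Chen, Kong (2027). Hybrid linear bandits with biased offline data. arXiv:2612.40103.

## Appendix A. Comparison with the Earlier Bound

If $\tau M\le H^3K$, both entries of the minimum in (1) are $\gtrsim BH^2d\sqrt K$. Otherwise, the inequalities $x/2\le\log(1+x)\le x$ on $[0,1]$ show that the second entry is of order

$$
\frac{BH^{7/2}dK}{\sqrt{\tau M}}+\frac{H^{11/2}d^{3/2}\Delta K}{\tau}.
$$

Corollary 1 therefore improves the online, noise and shift terms by factors of $BH$, $B\sqrt H$ and $H^{7/2}d/\tau$, respectively. Since $\tau\le H^3+H^2d/M$, the last factor is always at least $\sqrt H/2$. It is at least $d\sqrt H/2$ when $MH\ge d$, and it is unbounded as $\tau\to0$.

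## Appendix B. Proofs

### B.1 Proofs in Section 4.1

Fix a valid localization, and define

$$
Z_t=\|\hat\theta_t-\theta^*\|_{\Lambda_t}^2,\qquad u_t=\|x_t\|_{\Lambda_t^{-1}}/\sigma_t .
$$

Let $\mathbb E_t$ denote expectation given everything before $s_t'$ is drawn. Let $v_t$ be the corresponding conditional variance of $V_{k,h+1}(s_t')$.

**Lemma 1.** *We have $Z_1\le2+L\rho$. On every sample path,*

$$
\sum_{t=1}^{KH}\log(1+u_t^2)=\log\frac{\det\Lambda_{KH+1}}{\det\Lambda_1}\le\Gamma .
$$

*Proof.* The first claim follows from validity. The equality is the matrix determinant lemma.

Since $\sigma_t^2\ge1/H$ and $\|x_t\|_2^2\le d$, the matrix $D=\Lambda_{KH+1}-\Lambda_1$ has trace at most $KH^2d=L^2$. Take an orthonormal basis whose first $q$ vectors span $U$. Hadamard's determinant inequality bounds the log-determinant ratio by

$$
\sum_{i\le q}\log(1+R^2D_{ii})+\sum_{i>q}\frac{\rho^2D_{ii}}{1+L\rho}\le\Gamma.\qquad\square
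$$

**Lemma 2.** *If $Z_t\le\beta^2$, then $v_t\le\sigma_t^2\le v_t+6w_t+1/H$, and the conditional variance of $f_t(s_t')$ is at most $4\sigma_t^2$.*

*Proof.* By Cauchy–Schwarz and the choice of $f_t$, the estimates of $PV$ and $PV^2$ each have error at most $w_t$. Clipping does not increase the first error, and squaring is 2-Lipschitz on $[0,1]$. The bracket in Step 5 is therefore within $3w_t$ of $v_t$. This proves the bounds on $\sigma_t^2$.

For the last claim, use $\operatorname{Var}X=\frac12\mathbb E(X-X')^2$, where $X'$ is an independent copy of $X$. The same Lipschitz property gives $\operatorname{Var}(V^2)\le4\operatorname{Var}(V)$. $\square$

**Lemma 3.** *With probability at least $1-\delta$, $Z_t\le\beta^2$ for all $t$.*

*Proof.* Put

$$
\eta=\frac{f_t(s_t')-\langle\theta^*,x_t\rangle}{\sigma_t},\qquad z=\frac{\langle\hat\theta_t-\theta^*,x_t\rangle}{\sigma_t},\qquad p=\frac{u_t^2}{1+u_t^2}.
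$$

The update adds $\Lambda_{t+1}^{-1}x_t(\eta-z)/\sigma_t$ to $\hat\theta_t$. The Sherman–Morrison formula gives $x_t^\top\Lambda_{t+1}^{-1}x_t/\sigma_t^2=p$. Hence

$$
Z_{t+1}-Z_t=z^2+2z(\eta-z)+p(\eta-z)^2=Y-(1-p)z^2,
$$

where $Y=p\eta^2+2(1-p)\eta z$.

Suppose $Z_t\le\beta^2$. Then $|\eta|\le1/\sigma_t$ and $|z|\le\beta u_t=w_t/\sigma_t$. Since $\sigma_t^2\ge3w_t$ and $\beta\ge1$, we get $|\eta z|\le1/3$ and $p\eta^2\le1/9$. In particular, $|Y|\le1$.

We have $\mathbb E_t\eta=0$, and $\mathbb E_t\eta^2\le4$ by Lemma 2. Therefore

$$
\mathbb E_tY\le4p,\qquad \mathbb E_tY^2\le\tfrac89p+32(1-p)z^2 .
$$

Applying $e^x\le1+x+x^2$ for $|x|\le1$ to $x=Y/32$ gives

$$
\mathbb E_t\,e^{(Z_{t+1}-Z_t)/32}\le e^{5p/32}\le(1+u_t^2)^{5/32}.
$$

It follows that

$$
X_t=\exp\Big(\tfrac1{32}\big[Z_t-5\log(\det\Lambda_t/\det\Lambda_1)\big]\Big),
$$

stopped when $Z_t$ first exceeds $\beta^2$, is a nonnegative supermartingale. If that happens, Lemma 1 and the definition of $\beta$ give $X_t\ge X_1/\delta$ at the stopping time. Markov's inequality completes the proof. $\square$

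**Proof of Proposition 1.** Call a step $t$ of episode $k$ *active* if $Z_{t'}\le\beta^2$ for all $t'\le t$ and $\det\Lambda_t\le4\det\Lambda_{t_k}$. Its indicator $I_t$ is determined before $s_t'$ is drawn. The active steps of episode $k$ form an initial segment, whose length we denote by $\ell_k$. Put

$$
\bar w_t=\min\{1,w_t\},\qquad W=\mathbb E\sum_tI_t\bar w_t .
$$

*Step 1: Regret decomposition.* If $\ell_k\ge1$, then $Z_{t_k}\le\beta^2$, so $Q_{k,h}\ge r/H+PV_{k,h+1}\ge0$. Backward induction gives $V_{k,h}\ge V_h^*/H$.

At an active step, the eigenvalues of $\Lambda_{t_k}^{-1/2}\Lambda_t\Lambda_{t_k}^{-1/2}$ are at least one and have product at most four. Thus $\Lambda_t\preceq4\Lambda_{t_k}$, and

$$
e_t:=V_{k,h}(s_t)-\frac{r(s_t,a_t)}H-PV_{k,h+1}(s_t,a_t)\le\min\big\{1,2\beta\|\phi_{V_{k,h+1}}\|_{\Lambda_{t_k}^{-1}}\big\}\le4\bar w_t .\tag{3}
$$

In every episode, including those with $\ell_k=0$, telescoping gives

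$$
\frac{V_1^*(s_1)}H\le\sum_{h\le\ell_k}\big[V_{k,h}(s_t)-V_{k,h+1}(s_t')\big]+\mathbf 1\{\ell_k<H\}.
$$

The $h$-th summand has conditional mean $r(s_t,a_t)/H+e_t$. On the event of Lemma 3, the determinant more than quadruples in each episode with $\ell_k<H$. By Lemma 1 there are then at most $\Gamma$ such episodes. Since rewards are nonnegative,

$$
\mathsf{Regret}(K)/H\le4W+\Gamma+K\delta.\tag{4}
$$

*Step 2: Total variance.* Write

$$
v_t=\big[PV_{k,h+1}^2-V_{k,h}(s_t)^2\big]+\big[V_{k,h}(s_t)^2-(PV_{k,h+1})^2\big].
$$

Summed over the active steps of an episode, the first bracket telescopes in expectation to at most one. At an active step, (3) bounds the second bracket by $2/H+8\bar w_t$. Therefore

$$
\mathbb E\sum_tI_t(v_t+1/H)\le4K+8W.\tag{5}
$$

*Step 3: Sum of widths.* Let $\bar u_t=\min\{1,u_t\}$. We claim that at an active step

$$
\bar w_t\le\beta\bar u_t\sqrt{v_t+1/H}+6\beta^2\bar u_t^2 .
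$$

This is immediate if $u_t\ge1$. Otherwise, Lemma 2 gives $w_t^2=\beta^2u_t^2\sigma_t^2\le\beta^2u_t^2(v_t+1/H+6w_t)$, and solving this quadratic inequality proves the claim.

Lemma 1 gives $\sum_t\bar u_t^2\le2\Gamma$. By Cauchy–Schwarz and (5),

$$
W\le\beta\sqrt{2\Gamma(4K+8W)}+12\beta^2\Gamma\le\beta\sqrt{8\Gamma K}+W/2+20\beta^2\Gamma .
$$

If $\beta^2\Gamma\le K$, substituting into (4) gives $\mathsf{Regret}(K)/H\lesssim\beta\sqrt{\Gamma K}+K\delta$. If $\beta^2\Gamma>K$, the same bound follows from $\mathsf{Regret}(K)\le HK$.

It remains to bound $\beta\sqrt\Gamma$. If $q\ge1$, both $\Gamma$ and $\beta^2$ are $\lesssim\iota q+L\rho$. If $q=0$, then $\beta^2\lesssim\iota(1+L\rho)$, so $\beta^2\Gamma\lesssim\iota(L\rho)^2$. In both cases $\beta\sqrt\Gamma\lesssim\iota q+\sqrt\iota L\rho$. $\square$

**Proof of Theorem 1.** From now on, write $n_i=\tau_iM/H^2\ge d$. Then $g_i=L(\Delta+\sqrt{d/n_i})$, and the coverage event says that $\lambda_i(G)\ge n_i-d$ for all $i$. Since the regret is at most $HK$, we may assume $d_{\rm eff}<\sqrt{K/2}$.

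The offline targets $\tilde V_j(s_j')/H$ lie in $[-1,1]$, so their noise is conditionally 1-sub-Gaussian. Also $\operatorname{tr}G\le MHd$, and the ridge bias has $\Lambda_{\rm off}$-norm at most one. Fact 1 in Appendix C therefore gives $\|\theta_0-\theta^{\rm off}\|_{\Lambda_{\rm off}}\le\beta_0$ with probability at least $1-\delta$. On this event, Assumption 1 and the triangle inequality show that the localization in Step 2 is valid.

Suppose that the coverage event also holds, and let $q^*=\lfloor d_{\rm eff}\rfloor$.

- If $q^*=d$, then $L\rho_{q^*}=1\le d_{\rm eff}$.
- If $q^*<d$, then (2) and $q^*+1>d_{\rm eff}$ imply $g_{q^*+1}\le d_{\rm eff}<\sqrt{K/2}$. This forces $n_{q^*+1}>2d$, so $\lambda_{q^*+1}(G)\ge n_{q^*+1}/2$. Since $\beta_0\lesssim\sqrt{d\iota}$, we get $L\rho_{q^*}\lesssim\sqrt\iota\,g_{q^*+1}\le\sqrt\iota\,d_{\rm eff}$.

In both cases, the $q$ chosen by the algorithm satisfies $\iota q+\sqrt\iota L\rho_q\lesssim\iota d_{\rm eff}$. Apply Proposition 1 conditionally on the offline data, and charge $HK$ to the failure events. This gives

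$$
\mathsf{Regret}(K)\lesssim\iota Hd_{\rm eff}\sqrt K+H/M .
$$

Finally, the trace bound gives $n_1\le d+MH\le2dMH$. Hence $d_{\rm eff}\ge\min\{1,g_1\}\ge1/\sqrt{2M}$, and the term $H/M$ is absorbed. $\square$

### B.2 Proofs in Sections 4.2 and 4.3

**Proof of Corollary 2.** In (a) we have $g_i\le x$. Indices below $i$ are at most $x$, and $g_j\le g_i$ for $j\ge i$, so $d_{\rm eff}\le x$. In (b) we have $d_{\rm eff}\ge\min\{i,g_i\}\ge x$. Apply Theorems 1 and 2. $\square$

**Proof of Proposition 2.** We combine the likelihood argument of Zhang (2006) with the volume argument of Cover (1991).

Let $\Theta$ be the compact convex set of parameters of norm at most $B$ that define transition kernels. Let $\theta_0$ maximize $\mathcal L(\theta)=\prod_j\langle\theta,\phi(s_j'|s_j,a_j)\rangle$ over $\Theta$. Define

$$
\Psi(v)=\sum_j\Big(\sum_{s'}|\langle v,\phi(s'|s_j,a_j)\rangle|\Big)^2 .
$$

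By Fact 2(c) and successive conditioning, for each $\theta\in\Theta$ the variable

$$
X(\theta)=\sqrt{\mathcal L(\theta)/\mathcal L(\theta^{\rm off})}\;e^{\Psi(\theta-\theta^{\rm off})/8}
$$

has mean at most one. Give $\Theta$ the uniform distribution within its affine hull. With probability at least $1-\delta$, the average of $X$ over $\Theta$ is at most $1/\delta$.

Let $\epsilon=1/(MH+1)$. The set $(1-\epsilon)\theta_0+\epsilon\Theta$ has mass at least $\epsilon^d$. Every $\theta$ in it satisfies

$$
\mathcal L(\theta)\ge(1-\epsilon)^{MH}\mathcal L(\theta_0)\ge\mathcal L(\theta^{\rm off})/e,\qquad \Psi(\theta-\theta_0)\le4MH\epsilon^2\le1 .
$$

The second inequality gives $\Psi(\theta-\theta^{\rm off})\ge\frac12\Psi(\theta_0-\theta^{\rm off})-1$. Restricting the average to this set yields

$$
\Psi(\theta_0-\theta^{\rm off})\le\beta_1^2:=16\big[d\log(MH+1)+\log(1/\delta)+1\big]\lesssim d\iota .
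$$

Let $\mathcal E=\{v:\Psi(v)\le\beta_1^2,\ \|v\|_2\le2B\}$. For each $q<d$, choose a $q$-dimensional subspace $U_q$ that minimizes $\max_{v\in\mathcal E}\|(I-\Pi_{U_q})v\|_2$. Let $\rho_q$ be $\Delta$ plus this minimum. Take $U_d=\mathbb R^d$, $\rho_d=1/L$ and $R=2B$, and select $q$ as in Step 2. On the event above, the resulting localization is valid.

Every choice of $|\tilde V_j|\le H$ satisfies $v^\top Gv\le\Psi(v)$ for all $v$. Comparing $U_q$ with the span of the first $q$ eigenvectors of $G$ gives $\rho_q\le\Delta+\beta_1/\sqrt{\lambda_{q+1}(G)}$. The rest of the proof of Theorem 1 applies unchanged. $\square$

**Proof of Proposition 3.** Use $\theta_0$ from Step 1, and let $\nu_i=\lambda_i(\Lambda_{\rm off})$. Then $\nu_i\ge n_i/2$, so $\sum_i\nu_i^{-1}\le4/n_1$.

The eigenvectors of $\Lambda_{\rm off}$ are deterministic. By the Azuma–Hoeffding inequality, the noise in the $i$-th eigencoordinate of $\theta_0$ is sub-Gaussian with variance proxy $1/\nu_i$. The ridge bias has norm at most $\nu_1^{-1/2}$. Thus, with probability at least $1-\delta$,

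$$
\|\theta_0-\theta^*\|_2\le\rho:=\big(1+\sqrt{2\log(2d/\delta)}\big)\Big(\sum_i\nu_i^{-1}\Big)^{1/2}.
$$

Since $n_1=H^2d^2K$, we have $L\rho\lesssim\sqrt{\iota/d}$. Apply Proposition 1 with $U=\{0\}$ and $R=\rho$. The failure term $H/M$ is absorbed, because $n_1\le d+MH$ implies $M\ge d^2/2$. $\square$

### B.3 Proofs in Section 5

We first reduce regret to the estimation of signs. We then treat shift, constant profiles and general profiles in turn.

**Step 1: The MDP.** Let $d'=d-1$ and $q_0=\lfloor d'/2\rfloor\ge d/4$. Given $q\in[q_0]$, put $m=\lfloor d'/(2q)\rfloor$, so that $d/6\le qm\le d'/2$. Fix disjoint sets $T_1,\dots,T_q,J_1,\dots,J_q\subset[d']$, each of size $m$. Write $T=\bigcup_iT_i$ and $J=\bigcup_iJ_i$.

Parameters have the form $(1,\vartheta)$ with $\vartheta\in\mathbb R^{d'}$, and actions are $a\in[-1,1]^{d'}$. The states are $s_1$, $s_G$, $+1$ and $-1$. The state $s_G$ is absorbing and has reward one. All other rewards are zero. From $s_1$, the process moves to $s_G$ with probability

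$$
p(a)=\frac1{2H}+\frac12\sum_{j\in T}a_j\vartheta_j ,
$$

and otherwise stays at $s_1$. This part follows the construction of Zhou et al. (2021).

From either state $\pm1$, the next state is $y\in\{\pm1\}$ with probability $(1+y\langle a,\vartheta\rangle)/2$. Offline trajectories start at $+1$. The kernel is linear in $(1,\vartheta)$, and its features satisfy Assumption 1.

The online parameter will equal $\gamma b_i$ on $T_i$, where $b$ is uniform on $\{\pm1\}^q$ and

$$
\gamma\le\gamma_0:=\min\Big\{\frac1{2Hd},\frac1{4mH\sqrt K}\Big\}.
$$

Its other entries will have magnitude at most $\gamma$. Thus $\|\vartheta\|_1\le1/4$, all kernels are valid, the parameter norm is at most two, and $p(a)\in[\frac1{4H},\frac3{4H}]$.

Let $\bar a_{k,h,i}$ be the average of the coordinates of $\pi_{k,h}(s_1)$ over $T_i$.

**Lemma 4.** *(a) If $\mathbb E[1-b_i\bar a_{k,h,i}]\ge1/16$ for all $k,h,i$, then the regret averaged over the prior is $\gtrsim KH^2d\gamma$.*

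*(b) Given the offline data, flipping one sign $b_i$ changes the law of the online data by at most $7/16$ in KL divergence.*

*Proof.* (a) An optimal policy always uses the success probability $p^*=\frac1{2H}+\frac{\gamma mq}2$. Therefore

$$
V_{h+1}^*(s_G)-V_{h+1}^*(s_1)=\sum_{l=0}^{H-h-1}(1-p^*)^l\ge\frac{H-h}4 .
$$

Every policy is still at $s_1$ at step $h$ with probability at least $1/4$. The performance difference identity gives

$$
V_1^*(s_1)-V_1^{\pi_k}(s_1)\ge\frac{\gamma m}{32}\sum_{h=1}^H(H-h)\sum_{i=1}^q(1-b_i\bar a_{k,h,i}).
$$

Take expectations, and use $H\ge2$ and $qm\ge d/6$.

(b) The flip changes $p(a)$ by at most $\gamma m$. By Fact 2(a), each transition contributes at most $7H\gamma^2m^2$. The chain rule gives a total of at most $7KH^2\gamma^2m^2\le7/16$. $\square$

We will also use the following consequence of Pinsker's inequality. If $b_i$ is uniform and the laws of the data under $b_i=\pm1$ have KL divergence at most $1/2$, then

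$$
\mathbb E[1-b_i\bar a_{k,h,i}]\ge1-\mathrm{TV}\ge1/2.\tag{6}
$$

**Step 2: The offline schedule.** Let $N$ be the least power of two with $N\ge192n_d$. The assumptions give $d<N\le MH/5\le\lfloor M/3\rfloor H$. Taking $d'$ columns of a Hadamard matrix of order $N$, we obtain rows $\chi_1,\dots,\chi_N\in\{\pm1\}^{d'}$ with $\sum_t\chi_t\chi_t^\top=NI$.

Divide the offline data into stages 0, 1 and 2, each with $\lfloor M/3\rfloor$ trajectories. Only the first $N$ transitions of each stage are used. All other transitions have action zero and $\tilde V=0$.

Stage 0 uses action zero and $\tilde V\equiv H$. Stages 1 and 2 use $\tilde V(y)=Hy$, for which $\phi_{\tilde V}/H=(0,a)$. Thus $G$ is block diagonal, with blocks $N$ and $\sum aa^\top$, where the sum runs over stages 1 and 2.

**Step 3: Shift and constant profiles.** Take $q=q_0$, so that $m=1$, and let $\vartheta$ vanish outside $T$. Play $\chi_t$ in stage 1 and zero in stage 2. Then $G=NI$, so the coverage requirement holds.

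First let $\theta^{\rm off}=(1,0)$ and $\gamma=\min\{\gamma_0,\Delta/\sqrt d\}$. The shift is at most $\Delta$, and the offline data are independent of $b$. Conditioning on the other signs and applying (6) and Lemma 4 gives

$$
\mathsf{Regret}(K)\gtrsim H\sqrt K\min\{\sqrt K,\ d,\ L\Delta\}.\tag{7}
$$

Next let $\theta^{\rm off}=\theta^*$ and $\gamma=\min\{\gamma_0,1/(10\sqrt N)\}$. By Fact 2(a), flipping $b_i$ changes the offline law by at most $5N\gamma^2\le1/20$ in KL divergence. Since $1/20+7/16<1/2$, the same argument gives

$$
\mathsf{Regret}(K)\gtrsim H\sqrt K\min\big\{\sqrt K,\ d,\ L\sqrt{d/n_d}\big\}.\tag{8}
$$

For a constant profile, the larger of (7) and (8) proves the theorem with a fixed action sequence.

**Step 4: An adaptive behavior policy.** Fix any $q\in[q_0]$, and set

$$
\gamma=\min\Big\{\gamma_0,\frac1{400\sqrt{n_q}}\Big\},\qquad \epsilon=\sqrt{\frac{192n_q}N}\le1,\qquad \alpha=\epsilon\gamma,\qquad \kappa=\alpha\sqrt{\frac{\pi N}8}.
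$$

Then $N\alpha^2\le1/512$. Let $\zeta$ have independent uniform signs on $J$, independent of $b$, and zeros elsewhere. Take $\theta^{\rm off}=\theta^*=(1,\vartheta)$ with

$$
\vartheta=\gamma\sum_ib_i\mathbf 1_{T_i}+\alpha\zeta .
$$

Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}\{\mathbf 1_{T_i}\}$. The behavior policy of the instance $(b,\zeta)$ acts as follows.

1. In stage 1 it plays $\Pi\chi_t/2\in[-1,1]^{d'}$. The outcome $y_t\in\{\pm1\}$ has mean $\mu_t=\alpha\langle\chi_t,\zeta\rangle/2$.

2. It privately draws independent $O_t$ from $\mathcal N(\sqrt{\pi/2}\,\mu_t,1)$ conditioned on $\operatorname{sign}O_t=y_t$. It computes $\bar O_j=N^{-1/2}\sum_t\chi_{t,j}O_t$. For $j\in J$, it draws independent signs $\zeta_j'$ with means $\tanh(\kappa\bar O_j)$.

3. For each $i$, it forms the vector $\xi_i$ supported on $J_i$ with entries $b_i(\zeta_j'-\zeta_j)/2$. Letting $k_i$ be the number of nonzero entries of $\xi_i$, it sets
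$$
\omega_i=\xi_i+\epsilon\max\{k_i/m,\,1/4\}\,\mathbf 1_{T_i}.
$$

4. In stage 2 it plays $\sum_{i\le q}\chi_{t,i}\omega_i$. This is a valid action, because the $\omega_i$ have disjoint supports and entries in $[-1,1]$.

Since $\langle\xi_i,\zeta\rangle=-b_ik_i$, we have the cancellation

$$
\langle\omega_i,\vartheta\rangle=\alpha b_i\,[m/4-k_i]_+ .\tag{9}
$$

**Lemma 5.** *On every sample path, $\lambda_i(G)\ge n_i$ for all $i$.*

*Proof.* The lower block of $G$ is $G'=\frac N4\Pi+N\sum_i\omega_i\omega_i^\top$. The kernel of $\Pi$ has dimension $q$, so $\lambda_i(G)\ge N/4\ge n_d$ for $i>q$.

Now write any $z\in\mathbb R^{d'}$ as $z=\Pi z+\sum_ic_i\mathbf 1_{T_i}/\sqrt m$. Since $\|\xi_i\|_2\le\sqrt m$,

$$
\frac\epsilon4|c_i|\le|\langle\omega_i,z\rangle|+\|z_{J_i}\|_2 .
$$

Square and sum over $i$, using $\sum_i\|z_{J_i}\|_2^2\le\|\Pi z\|_2^2$. This gives

$$
\frac{\epsilon^2}{16}\|z\|_2^2\le3\|\Pi z\|_2^2+2\sum_i\langle\omega_i,z\rangle^2\le\frac{12}Nz^\top G'z .
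$$

Hence $\lambda_1(G)\ge N\epsilon^2/192=n_q$, which covers the indices $i\le q$. $\square$

**Lemma 6.** *Under this construction, every algorithm satisfies $\mathbb E[1-b_i\bar a_{k,h,i}]\ge1/16$ for all $k,h,i$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Consider an *ideal experiment* in which the stage 1 outcomes satisfy $\Pr(y_t=1\mid\zeta)=\Phi(\sqrt{\pi/2}\,\mu_t)$. Everything else is unchanged.

*The two experiments are close.* Taylor's theorem gives

$$
\Big|\Phi\big(\sqrt{\pi/2}\,\mu\big)-\frac{1+\mu}2\Big|\le\frac\pi{24}|\mu|^3 .
$$

We have $|\mu_t|\le1/4$. By Fact 2(a), the KL divergence between the two joint laws of all variables is therefore at most $\sum_t\mathbb E\mu_t^6$. Fact 3 and $\alpha\le1/d$ bound this by $N\alpha^6d^3\le N\alpha^2\le1/512$. By Pinsker's inequality, the total variation distance is at most $1/32$.

Since $1-b_i\bar a_{k,h,i}\in[0,2]$, it suffices to prove a lower bound of $1/8$ in the ideal experiment.

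*The actions do not reveal $b$.* In the ideal experiment, given $\zeta$, the $O_t$ are independent $\mathcal N(\sqrt{\pi/2}\,\mu_t,1)$ variables. By orthogonality of the design, $\bar O_j\sim\mathcal N(\kappa\zeta_j,1)$, and the likelihood of $\zeta$ is proportional to $\exp(\kappa\sum_{j\in J}\zeta_j\bar O_j)$.

Given $(b,O)$, the signs $\zeta_j$ are thus independent with means $\tanh(\kappa\bar O_j)$, and $\zeta'$ is an independent copy of them. The differences $\zeta_j'-\zeta_j$ are then independent and symmetric. Multiplying them by the signs $b_i$ does not change their conditional law. Since $O$ is independent of $b$, so is the pair $(O,\xi)$.

*Cancellation occurs with constant probability.* We have

$$
\Pr(\zeta_j\ne\zeta_j')=\tfrac12\mathbb E\big[1-\tanh^2(\kappa\bar O_j)\big]\ge\tfrac12\big[1-\kappa^2(1+\kappa^2)\big]\ge\tfrac7{16}.
$$

Thus $\mathbb Ek_i\ge7m/16$. Since $k_i\le m$, it follows that $\Pr(k_i\ge m/4)\ge1/4$.

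*Conclusion.* Condition on $O$, $\xi$ and the signs other than $b_i$, and suppose that $k_i\ge m/4$. The sign $b_i$ is still uniform. The stage 1 outcomes and the stage 2 actions are fixed by the conditioning. By (9), the law of the stage 2 outcomes depends on neither $b_i$ nor $\zeta$. The offline data therefore have the same law under $b_i=+1$ and $b_i=-1$.

Online transitions depend on the parameter only through $b$. Lemma 4(b) and (6) give a conditional expectation of at least $1/2$. Multiplying by $\Pr(k_i\ge m/4)\ge1/4$ gives $1/8$. $\square$

**Step 5: Completing the proof of Theorem 2.** Lemmas 4 and 6, together with $d/m\ge q$, give

$$
\mathsf{Regret}(K)\gtrsim H\sqrt K\min\big\{\sqrt K,\ q,\ L\sqrt{d/n_q}\big\}\tag{10}
$$

on average over $b$, $\zeta$ and the behavior policy's random seed. Some fixed value of these three also satisfies (10). For that value, each offline trajectory follows a deterministic Markov policy chosen from the earlier trajectories, and Lemma 5 gives the required profile.

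Let $i$ attain the maximum in (2), and take $q=\min\{i,q_0\}$. Then $q\ge i/4$ and $n_q\le n_i$, so

$$
\min\{\sqrt K,d_{\rm eff}\}\le\min\{\sqrt K,d,L\Delta\}+4\min\big\{\sqrt K,q,L\sqrt{d/n_q}\big\}.
$$

Using whichever construction gives the larger of (7) and (10) proves the theorem. $\square$

## Appendix C. Useful Facts

**Fact 1** (Abbasi-Yadkori et al. 2011, Theorem 1). Let $x_j\in\mathbb R^d$ be predictable, let $\eta_j$ be conditionally 1-sub-Gaussian, and let $\Lambda=\lambda I+\sum_{j\le n}x_jx_j^\top$ with $\lambda>0$. With probability at least $1-\delta$,

$$
\Big\|\sum_{j\le n}\eta_jx_j\Big\|_{\Lambda^{-1}}^2\le\log\frac{\det\Lambda}{\lambda^d}+2\log\frac1\delta .
$$

**Fact 2** (standard divergence inequalities).

(a) $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$.

(b) $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality).

(c) For probability mass functions $P$ and $Q$, $\sum_x\sqrt{P(x)Q(x)}\le1-\|P-Q\|_1^2/8$.

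**Fact 3** (Khintchine's inequality). For independent uniform signs $\zeta_j$ and any vector $c$, $\mathbb E\big(\sum_jc_j\zeta_j\big)^6\le15\|c\|_2^6$.
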